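\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lat}{\mathbf{C}}
\newcommand{\RH}{R_{\mathrm H}}
\newcommand{\BH}{B_{\mathrm H}}
\newcommand{\dnew}{d_{\mathrm{new}}}

\title{Inexact Pigouvian Tolls under BPR Latencies:\\
A Short Proof of the Efficiency and Robustness Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A toll that is optimal at one level of traffic demand is usually inexact at
another. For Bureau of Public Roads (BPR) latencies with a common exponent
$p\ge1$ and positive leading coefficients, Paul et al.\ bound the resulting
flow displacement and excess social cost in terms of the toll error $\delta$,
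and deduce a robustness guarantee for curvature-corrected tolls. We give a
shorter, self-contained proof with the same hypotheses and constants. One
use of the equilibrium condition bounds the sum of two nonnegative
quantities. One of them controls the flow and the other controls the cost, so
no separate sensitivity analysis is needed. For the same latencies, this
inequality also gives a cost bound of order $\delta^{1+1/p}$ that involves no
smoothness constant, and two-route networks show that its leading factor
cannot be lowered uniformly over all networks.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{R}{oad} users choose routes by their own travel times and
ignore the delay that they cause to others. Pigouvian tolls charge for this
delay and make the social optimum an equilibrium \cite{pigou,beckmann}. The
correct charges depend on demand, however, and an operator who keeps them
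fixed while demand moves needs to know how much efficiency can be lost.

Inexact marginal-cost pricing has been studied through inefficiency bounds
for second-best schemes \cite{yang} and through tolls that are wrong by a
common factor \cite{sharon}. The variational-inequality description of
equilibrium \cite{dafermos} is a standard tool for such questions. It
underlies the perturbation estimates of Dafermos and Nagurney \cite{dn} and
short proofs of price-of-anarchy bounds \cite{correa}.

Paul et al.\ \cite{paul} treat arbitrary additive toll errors under BPR
latencies. Their main estimate \cite[Thm.~1]{paul} bounds the flow
displacement and the excess cost, and their guarantee for tolls corrected by
Forman--Ricci curvature \cite[Thm.~2]{paul} is its application to a demand
shift. Their proof, the only earlier one known to us, has two stages. It
first establishes a H\"older estimate between two tolled equilibria
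\cite[Prop.~2]{paul}. It then returns to the equilibrium condition and uses a
three-term decomposition to bound the slope of the social cost at the
optimum.

The slope estimated in the second stage is exactly a term that is discarded
in the first. If it is kept, both conclusions can be read from one line. The
closest precedent that we know for this step is due to Li, Chen, and Jin
\cite[Eq.~(11)]{li}, who use the same split into two nonnegative terms, their
``margin'' and ``energy,'' to certify numerically computed traffic
assignments.

\noindent\textbf{Contributions.}
For BPR latencies with a common exponent $p\ge1$ and positive leading
coefficients, this note provides the following.
\textit{(1)~Short proof:} We obtain both theorems of \cite{paul}, with
unchanged constants, from one comparison between the equilibrium and the
optimum.
\textit{(2)~Refinement:} The same comparison gives a cost bound of order
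$\delta^{1+1/p}$ without a smoothness constant. For $p>1$ this improves on
the order $\delta^{2/p}$ of \cite[Thm.~1]{paul} as the toll error $\delta$
tends to zero.
\textit{(3)~Tightness:} A family of two-route networks attains the flow bound
exactly and the refined cost bound asymptotically.

\section{PRELIMINARIES}

\subsection{Networks and Feasible Flows}

Consider a directed graph with $m$ edges and a demand vector $d$ indexed by
origin--destination pairs. A feasible flow divides the demand of each pair
among the simple paths that join it. The resulting vectors of edge flows form
a compact convex set $\F(d)\subset\mathbb R_{\ge0}^m$. Edge $e$ has a
differentiable latency $\ell_e$, and $\Lat(f):=(\ell_e(f_e))_e$. All norms
are Euclidean.

\subsection{Tolled Wardrop Equilibrium}

\begin{definition}[Equilibrium]
A flow $f\in\F(d)$ is an \emph{equilibrium under the toll}
$\tau\in\mathbb R^m$ if
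\begin{equation}
\langle\Lat(f)+\tau,\;f-g\rangle\le0
\qquad\text{for all }g\in\F(d).
\label{eq:vi}
\end{equation}
\end{definition}

This is the usual variational form of Wardrop's condition, also used in
\cite{paul}. With edge prices frozen at $\Lat(f)+\tau$, the flow $f$ uses
only cheapest paths, so no feasible flow pays less in total.

\subsection{Social Cost and Pigouvian Tolls}

\begin{definition}[Optimum and Pigouvian toll]
The \emph{social cost} is $\J(f):=\sum_e f_e\ell_e(f_e)$. A \emph{social
optimum} $f^\star$ minimizes $\J$ on $\F(d)$, and its \emph{Pigouvian toll}
is $\tau^\star_e:=f^\star_e\ell_e'(f^\star_e)$.
\end{definition}

We write $f^\star(d)$ and $\tau^\star(d)$ when the demand varies. By the
product rule,
\begin{equation}
\nabla\J(f^\star)=\Lat(f^\star)+\tau^\star.
\label{eq:grad}
\end{equation}

\section{Problem Statement and Solution Approach}

\noindent\textbf{Problem Statement.}
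Fix a demand, a social optimum $f^\star$, and an equilibrium $f$ under a toll
$\tau$. The task is to bound the displacement $h:=f-f^\star$ and the excess
cost $\J(f)-\J(f^\star)$ in terms of $\delta:=\|\tau-\tau^\star\|$.

\noindent\textbf{Slope and monotonicity terms.}
We work with
\begin{equation}
S:=\langle\nabla\J(f^\star),h\rangle,\qquad
M:=\langle\Lat(f)-\Lat(f^\star),h\rangle.
\label{eq:SM}
\end{equation}
The slope $S$ is the first-order part of the excess cost, while $M$ measures
how far the flow has moved. We estimate their sum, in which $\Lat(f^\star)$
cancels.

\section{THEORETICAL ANALYSIS}

The hypotheses are those of \cite[Thm.~1]{paul}.

\noindent\textbf{(H1) BPR latencies:} $\ell_e(x)=a_e+\beta_ex^p$ on every
edge, where $p\ge1$ and $\beta_{\min}:=\min_e\beta_e>0$.

\noindent\textbf{(H2) Smoothness:} $\nabla\J$ is $L$-Lipschitz on $\F(d)$.

Hypothesis (H2) is assumption (A3) of \cite{paul}. As there, it enters
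through the inequality
\begin{equation}
\J(f)-\J(f^\star)\le S+\tfrac L2\|h\|^2,
\label{eq:descent}
\end{equation}
which follows by integrating
$\langle\nabla\J(f^\star+th),h\rangle\le S+Lt\|h\|^2$ over $0\le t\le1$. The
bounds are expressed through
\begin{gather*}
\kappa:=\beta_{\min}m^{-(p-1)/2},\qquad \RH(s):=(s/\kappa)^{1/p},\\
\BH(s):=s\RH(s)+\tfrac L2\RH(s)^2 .
\end{gather*}

Sections~\ref{sec:eff} and~\ref{sec:rob} prove the two theorems of
\cite{paul}. Nothing after them is needed for those proofs.

\subsection{Efficiency Guarantees}
\label{sec:eff}

\begin{theorem}[Flow and cost under an inexact toll; {\cite[Thm.~1]{paul}}]
\label{thm:main}
Assume \emph{(H1)} and \emph{(H2)}. Let $f^\star$ be a social optimum with
Pigouvian toll $\tau^\star$, let $f$ be an equilibrium at the same demand
under any $\tau\in\mathbb R^m$, and put $\delta:=\|\tau-\tau^\star\|$. Then
\[
\|f-f^\star\|\le\RH(\delta),\qquad
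0\le\J(f)-\J(f^\star)\le\BH(\delta).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:grad}, then \eqref{eq:vi} with $g=f^\star$, then
Cauchy--Schwarz,
\begin{equation}
S+M=\langle\Lat(f)+\tau^\star,h\rangle
\le\langle\tau^\star-\tau,h\rangle\le\delta\|h\|.
\label{eq:key}
\end{equation}
Since $f^\star$ minimizes $\J$ on the segment from $f^\star$ to $f$, we have
$\J(f)\ge\J(f^\star)$ and $S\ge0$. For $x>y\ge0$ we have
$x^p-y^p\ge x^{p-1}(x-y)\ge(x-y)^p$. Together with the power-mean
inequality, this gives
\begin{equation}
M\ge\beta_{\min}\sum_e|h_e|^{p+1}\ge\kappa\|h\|^{p+1}.
\label{eq:growth}
\end{equation}
Both $S$ and $M$ are thus nonnegative, so each is at most $\delta\|h\|$. The
bound on $M$ gives $\|h\|\le\RH(\delta)$ by \eqref{eq:growth}. The bound on
$S$ gives
$\J(f)-\J(f^\star)\le\delta\|h\|+\frac L2\|h\|^2\le\BH(\delta)$ by
\eqref{eq:descent}.
\end{proof}

The elementary estimates \eqref{eq:descent} and \eqref{eq:growth} also appear
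in \cite{paul}. The saving lies in \eqref{eq:key}, which replaces both the
comparison of two tolled equilibria and the separate estimate of the slope.
In particular, the equilibrium condition and Cauchy--Schwarz are each used
once, and no sensitivity proposition is invoked.

\subsection{Demand Robustness}
\label{sec:rob}

Suppose that tolls were computed at demand $d_0$ and that demand is now
$\dnew$. The operator may keep the \emph{stale} toll $\tau^\star(d_0)$ or
charge the \emph{combined} toll $\tau^\star(d_0)+\lambda\mu$. In \cite{paul},
$\mu$ is a nonnegative penalty built from curvature. Its form plays no role
in the following deduction, which is the one made there.

\begin{theorem}[Stale and combined tolls; {\cite[Thm.~2]{paul}}]
\label{thm:robust}
Assume \emph{(H1)}, and \emph{(H2)} at demand $\dnew$. Let $\lambda\ge0$ and
$\mu\in\mathbb R^m$, and let $f^s$ and $f^c$ be equilibria at $\dnew$ under
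the stale and combined tolls. Put
$\Delta\tau^\star:=\tau^\star(\dnew)-\tau^\star(d_0)$,
$\delta_s:=\|\Delta\tau^\star\|$, and
$\delta_c:=\|\lambda\mu-\Delta\tau^\star\|$. Then
\begin{equation}
0\le\J(f^i)-\J(f^\star(\dnew))\le\BH(\delta_i),\quad i\in\{s,c\}.
\label{eq:robust}
\end{equation}
Moreover, $\BH(\delta_c)<\BH(\delta_s)$ whenever
$\langle\lambda\mu,\Delta\tau^\star\rangle>\frac12\lambda^2\|\mu\|^2$.
\end{theorem}

\begin{proof}
The two tolls lie at distances $\delta_s$ and $\delta_c$ from
$\tau^\star(\dnew)$, so \eqref{eq:robust} is Theorem~\ref{thm:main} at demand
$\dnew$. The last claim holds because $\BH$ is strictly increasing and
$\delta_s^2-\delta_c^2
=2\langle\lambda\mu,\Delta\tau^\star\rangle-\lambda^2\|\mu\|^2$.
\end{proof}

As in \cite{paul}, the last claim orders the two upper bounds and need not
order the actual costs.

\subsection{Efficiency without a Smoothness Constant}

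The remainder in \eqref{eq:descent} can also be bounded through $M$. Then
\eqref{eq:key} controls the whole excess cost.

\begin{proposition}[Refined cost bound]
\label{prop:refined}
Under \emph{(H1)} alone, with $f$, $f^\star$, and $\delta$ as in
Theorem~\ref{thm:main},
\begin{equation}
\J(f)-\J(f^\star)\le p\,\delta\RH(\delta)
=p\,\kappa^{-1/p}\delta^{1+1/p}.
\label{eq:refined}
\end{equation}
\end{proposition}

\begin{proof}
Fix an edge and write $x=f_e$ and $y=f_e^\star$. Since $\ell_e$ is convex and
$x\ge0$,
\begin{align*}
x\ell_e(x)-y\ell_e(y)
&=\ell_e(y)h_e+x\bigl(\ell_e(x)-\ell_e(y)\bigr)\\
&\le\bigl(\ell_e(y)+x\ell_e'(x)\bigr)h_e .
\end{align*}
By (H1),
$x\ell_e'(x)=p\beta_ex^p=\tau_e^\star+p\bigl(\ell_e(x)-\ell_e(y)\bigr)$.
Summing over the edges and using $S\ge0$, we get
\[
\J(f)-\J(f^\star)\le S+pM\le p(S+M).
\]
Now apply \eqref{eq:key} and $\|h\|\le\RH(\delta)$, neither of which used
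(H2).
\end{proof}

For $p>1$ and $L>0$, the ratio of \eqref{eq:refined} to $\BH(\delta)$ is
$O(\delta^{1-1/p})$ as $\delta\to0$, although $\BH$ is the smaller bound for
large $\delta$. Since $s\mapsto ps\RH(s)$ is strictly increasing,
Theorem~\ref{thm:robust} also holds under (H1) alone with this function in
place of $\BH$.

\section{EVALUATION ON A TWO-ROUTE NETWORK}

\noindent\textbf{Setup.}
Let $p\ge1$, $n\ge2$, and $m=n+1$. One origin--destination pair with demand
$d>0$ is joined by a path of $n$ edges, each with latency $x^p$, and by a
direct edge with latency $n(p+1)d^p+x^p$. If the direct edge carries flow
$z\in[0,d]$, the social cost is
\[
n(d-z)^{p+1}+n(p+1)d^pz+z^{p+1}.
\]
This function is strictly convex and has zero derivative at $z=0$, so the
optimum uses only the path. Its Pigouvian toll is $pd^p$ on each path edge
and $0$ on the direct edge.

Let $\tau$ be $(p+1)d^p$ on each path edge and $-d^p$ (a subsidy) on the
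direct edge. At $z=d$ both routes have tolled cost $n(p+1)d^p$, so this flow
$f$ is an equilibrium.

\noindent\textbf{Tightness.}
Here $\delta=\sqrt m\,d^p$ and $\kappa=m^{-(p-1)/2}$. Hence
$\RH(\delta)=\sqrt m\,d=\|f-f^\star\|$, and the flow bound of
Theorem~\ref{thm:main} is attained. The excess cost is
\[
(np+1)d^{p+1}=\Bigl(p-\frac{p-1}{m}\Bigr)\delta\RH(\delta).
\]
Letting $m\to\infty$ shows that no factor smaller than $p$ makes
\eqref{eq:refined} valid for all networks satisfying (H1) with exponent $p$.

\noindent\textbf{Conclusions.}
Under common-exponent BPR latencies with positive leading coefficients, the
efficiency and robustness theorems of \cite{paul} follow from
$S+M\le\delta\|h\|$ and two elementary estimates. The same inequality gives a
cost bound that needs no smoothness constant and has the best
network-independent leading factor. These guarantees depend on a toll only
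through its distance from the Pigouvian toll, so they do not address whether
curvature is a good way to choose the correction.

\begin{thebibliography}{9}

\bibitem{pigou}
A.~C. Pigou, \emph{The Economics of Welfare}. Macmillan, 1920.

\bibitem{beckmann}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in the Economics
of Transportation}. Yale Univ. Press, 1956.

\bibitem{yang}
H.~Yang, W.~Xu, and B.~Heydecker, ``Bounding the efficiency of road
pricing,'' \emph{Transp. Res. E}, vol.~46, 2010.

\bibitem{sharon}
G.~Sharon, S.~D. Boyles, S.~Alkoby, and P.~Stone, ``Marginal cost pricing
with a fixed error factor in traffic networks,'' in \emph{Proc. AAMAS}, 2019.

\bibitem{dafermos}
S.~Dafermos, ``Traffic equilibrium and variational inequalities,''
\emph{Transp. Sci.}, vol.~14, no.~1, pp.~42--54, 1980.

\bibitem{dn}
S.~Dafermos and A.~Nagurney, ``Sensitivity analysis for the asymmetric
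network equilibrium problem,'' \emph{Math. Program.}, vol.~28, no.~2,
pp.~174--184, 1984.

\bibitem{correa}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``A geometric approach to
the price of anarchy in nonatomic congestion games,'' \emph{Games Econ.
Behav.}, vol.~64, no.~2, pp.~457--469, 2008.

\bibitem{paul}
S.~Paul, S.~J. Williams, K.~Wang, X.~Qin, R.~Li, and J.~V. Deshmukh,
``Topology-aware congestion pricing: Demand-robust routing using the
Forman--Ricci curvature,'' arXiv:2609.14980, 2026. Accepted in \emph{IEEE
Control Syst. Lett.}

\bibitem{li}
Y.~Li, S.~Chen, and Y.~Jin, ``Certified benefit intervals for network changes
under user equilibrium,'' arXiv:2611.36458, 2026.

\end{thebibliography}

\end{document}
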